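\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\St}[2]{\genfrac\{\}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{Estimating the Hurst Parameters of a Fractional Brownian Sheet after an Unknown Change of Contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fractional Brownian sheet in dimension $d\ge2$ is observed on a cube of side $n$ through an unknown increasing function $g$. For smooth $g$ and Hurst parameters above $1/2$, we show that the wavelet estimators of Wu and Ding remain consistent. Unless $g$ is affine on the range of the sheet, however, their rate falls from $n^{-d/2}$ to $n^{-1/2}$, the rate of a single line of the image, and we find the mixed normal limit. This loss can be avoided entirely. For all Hurst parameters and every strictly increasing $g$, we construct an estimator from the ranks of the pixel values that has rate $n^{-d/2}$ and attains the Cram\'er--Rao bound of the undistorted sheet with unknown variance.
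\end{abstract}

\section{Introduction}

In photography, microscopy and medical imaging, the recorded grey level is seldom proportional to the quantity under study. Sensor response and gamma correction replace a field $B$ by $g(B)$, where $g$ is increasing and often unknown. A scaling exponent used to classify textures should be measurable in spite of such a change of contrast.

We consider the fractional Brownian sheet (fBs) of Kamont \cite{Kamont}. Extending the one-dimensional methods of \cite{AV,Bardet}, Wu and Ding \cite{WD} estimate its Hurst parameters by regressing the log-variances of tensor wavelet coefficients on the octaves. They prove asymptotic normality and point out that the error decreases like the inverse square root of the observed volume. We ask whether this rate survives a change of contrast, for their estimators or for any other.

Earlier work suggests that little should change. For smooth functions of stationary Gaussian fields with a single fractal index, Chan and Wood \cite{CW} found that increment estimators become mixed normal, and keep their rate if the field is regular enough. A sheet behaves differently. For $d=2$, a rectangular increment of $g(B)$ is close to $g'(B)\Box_{12}B+g''(B)\Box_1B\,\Box_2B$, as in the two-parameter calculus of \cite{WZ}, and the two terms have the same size. The factor $\Box_1B$ is strongly correlated along a whole line of the image, so averaging along that line does not reduce its noise. We prove that the rate of the wavelet estimators drops to $n^{-1/2}$ in every dimension (Theorem \ref{Thm:wave}).

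An estimator that is unaffected by every change of contrast can use only the ranks of the pixel values. Efficient rank procedures come from conditioning the score on the ranks \cite{HW}. For independent copies of a Gaussian vector of fixed dimension, Hoff, Niu and Wellner \cite{HNW} showed that quadratic forms satisfying a zero-diagonal condition can be recovered from the ranks, and Segers, van den Akker and Werker \cite{SAW} constructed an efficient estimator. Both works use normal scores, which require the histogram to converge to the marginal law. This fails for a sheet, whose histogram stays random. The zero-crossing estimator \cite{SK} avoids the histogram, but it uses only local comparisons, and its central limit theorem is restricted to $H<3/4$. We bound the conditional variance of a quadratic form given the ranks for one Gaussian vector, with no stationarity or replication (Proposition \ref{Prop:rank}). It follows that, asymptotically, an unknown contrast costs no more than an unknown variance (Theorems \ref{Thm:score} and \ref{Thm:eff}).

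Section \ref{Sec:pre} collects the tools. Section \ref{Sec:wave} treats the wavelet estimators and Section \ref{Sec:rank} the rank-based one. Section \ref{Sec:con} discusses the scope of the results.

\section{Preliminaries}\label{Sec:pre}

\begin{definition}
Put $c_a(s,t)=\frac12(s^{2a}+t^{2a}-|s-t|^{2a})$. For $H\in(0,1)^d$, the fBs $B=B^H$ is the continuous centered Gaussian field on $\R_+^d$ with covariance $\prod_ic_{H_i}(s_i,t_i)$. Its variance is $v(t)=\prod_it_i^{2H_i}$.
\end{definition}

Throughout, $d\ge2$ and the observed image is
\[
Y(t)=g(B(t/n)),\qquad t\in[0,n]^d.
\]
For affine $g$ this is, by self-similarity, the setting of \cite{WD} with all sides equal to $n$. The letters $c,C$ denote positive constants independent of $n$.

Let $\psi$ be a real orthonormal wavelet supported in $[0,M]$ with $N\ge2$ vanishing moments, and let $\psi_{j,k}(t)=2^{-j/2}\psi(2^{-j}t-k)$. Octaves $j$ range over a fixed finite set, and translations over $1\le k\le2^{-j}n-M$. For a fractional Brownian motion (fBm) $b$ of index $a$, let $\kappa_a=\E(\int\psi b)^2$, and let $\varrho_a(j,k;j',k')$ be the correlation of $\int\psi_{j,k}b$ and $\int\psi_{j',k'}b$. It depends only on $j$, $j'$ and $2^jk-2^{j'}k'$, and by \cite{TK}
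\begin{equation}\label{Eq:decay}
|\varrho_a(j,k;j',k')|\le C(1+|2^jk-2^{j'}k'|)^{-2}.
\end{equation}

\begin{lemma}\label{Lm:gamma}
The limit $\gamma_a(j,j')=\lim_{n}2^{1+j+j'}n^{-1}\sum_{k,k'}\varrho_a(j,k;j',k')^2$ exists, and the matrix $\gamma_a$ is positive definite.
\end{lemma}

\begin{proof}
Existence follows from \eqref{Eq:decay}. Let $u=\sum u_{jk}\psi_{j,k}$. The supports have bounded overlap, so $\|u(\cdot+\epsilon)-u\|_{L^2}/\|u\|_{L^2}\to0$ as $\epsilon\to0$, uniformly in $u$. Hence half of $\int|\hat u|^2$ comes from a fixed interval, and
$\E(\int ub)^2=C\int|\hat u(\lambda)|^2|\lambda|^{-1-2a}d\lambda\ge c\sum u_{jk}^2$.
The standardized coefficients $\eta_{jk}$ therefore have correlation matrix at least $cI$. Consequently $z'\gamma_az=\lim\Var(n^{-1/2}\sum_{j,k}2^jz_j\eta_{jk}^2)\ge c|z|^2$.
\end{proof}

\begin{lemma}\label{Lm:clt}
Let $Q_n$ be centered quadratic forms in $B$ whose variances tend to $\sigma^2$ and whose eigenvalues tend to $0$ uniformly. Jointly with any finitely many values of $B$, $Q_n$ converges in law to an independent $N(0,\sigma^2)$ variable.
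\end{lemma}

\begin{proof}
Let $\eta$ be a linear combination of those values. Write $Q_n=\sum\lambda_k(\eta_k^2-1)$ and $\eta=\sum b_k\eta_k$ with independent standard normal $\eta_k$. Then
\[
\E e^{\mathrm i(Q_n+\eta)}=\prod_k\frac{e^{-\mathrm i\lambda_k}}{\sqrt{1-2\mathrm i\lambda_k}}\exp\Big(\frac{-b_k^2}{2(1-2\mathrm i\lambda_k)}\Big)\to e^{-(\sigma^2+\Var\eta)/2}.
\]
The same holds for multiples of $Q_n$.
\end{proof}

Linear images of log-concave laws are log-concave \cite{Prekopa}, and the standard deviation of a nonnegative log-concave variable is at most its mean \cite{KPB}. We also use the following inequality from \cite{BL}.

\begin{theorem}[\bf Brascamp--Lieb]\label{Thm:BL}
Let $X$ have density $e^{-U}$ on $\R^V$, with $U\in C^2$ and $\nabla^2U$ positive definite. For $f\in C^1$ with $\E f(X)^2<\infty$,
\[
\Var f(X)\le\E\sup_{w\in\R^V}\big\{2w'\nabla f(X)-w'\nabla^2U(X)w\big\}.
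\]
\end{theorem}

\section{Wavelet-based estimator after a change of contrast}\label{Sec:wave}

\subsection{Wavelet coefficients of the transformed sheet}

For $J=(j_1,\dots,j_d)$ and $K=(k_1,\dots,k_d)$, let $d_Y(J,K)=\int Y(t)\prod_i\psi_{j_i,k_i}(t_i)\,dt$. Put
\[
h=1/n,\qquad\beta=\min_iH_i,\qquad t_K=(h2^{j_i}k_i)_{i\le d},\qquad\sigma_i=\kappa_{H_i}^{1/2}(h2^{j_i})^{H_i}.
\]
For nonempty $\alpha\subset\{1,\dots,d\}$, let $\Box_\alpha(s)$ be the rectangular increment of $B$ at $t_K$ with steps $h2^{j_i}s_i$ in the directions $i\in\alpha$. The letter $\pi$ denotes a partition of $\{1,\dots,d\}$, and $|\pi|$ its number of blocks. Define
\[
W_\alpha(K)=\int\Box_\alpha(s)\prod_{i\in\alpha}\frac{\psi(s_i)\,ds_i}{\sigma_i},\qquad W_\pi=\prod_{\alpha\in\pi}W_\alpha,\qquad U_i=\frac{W_{\{i\}}}{(\E W_{\{i\}}^2)^{1/2}}.
\]
Thus $U_i$ is a standardized one-dimensional wavelet coefficient along a line in direction $i$. We abbreviate $\varrho_i=\varrho_{H_i}(j_i,k_i;j_i',k_i')$.

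\begin{proposition}\label{Prop:coef}
Suppose that $g',\dots,g^{(d+1)}$ are bounded. The following hold uniformly in $K,K'$.

(i) With an error bounded in $L^2$,
\[
d_Y(J,K)=\prod_i2^{j_i/2}\sigma_i\cdot\Big(\sum_\pi g^{(|\pi|)}(B(t_K))W_\pi(K)+O(h^\beta)\Big).
\]

(ii) For coefficients at octaves $J$ and $J'$, $\E W_\alpha(K)W_{\alpha'}(K')$ is a product of $d$ factors. The $i$th is $\varrho_i$ if $i\in\alpha\cap\alpha'$, is $c_{H_i}(t_{K,i},t_{K',i})$ if $i\notin\alpha\cup\alpha'$, and is $O(h^{H_i})$ otherwise.

(iii) Fix $J,\pi,\pi'$ and set
\[
\xi(K)=W_\pi(K)W_{\pi'}(K)-\mathbf 1_{\pi=\pi'}\,v(t_K)^{|\pi|-1}\Big(1+\sum_{i:\{i\}\in\pi}(U_i(K)^2-1)\Big).
\]
Then $|\E\xi(K)\xi(K')|\le Ch^{2\beta}+C\sum_{i<l}\varrho_i^2\varrho_l^2$.
\end{proposition}

\begin{proof}
(i) Since $\int\psi=0$, we may replace $g(B)$ in the definition of $d_Y$ by its full rectangular increment at $t_K$. The polynomial $q(x)=B(t_K)+\sum_\alpha\Box_\alpha(s)\prod_{i\in\alpha}x_i$ interpolates $B$ at the corners of the rectangle. So this increment equals
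\[
\int_{[0,1]^d}\partial_1\cdots\partial_d\,g(q(x))\,dx=\int_{[0,1]^d}\sum_\pi g^{(|\pi|)}(q(x))\prod_{\alpha\in\pi}\partial_\alpha q(x)\,dx.
\]
In every $L^p$ we have $\Box_\alpha=O(\prod_{i\in\alpha}h^{H_i})$. Hence $q-B(t_K)=O(h^\beta)$ and $\partial_\alpha q-\Box_\alpha=O(h^\beta\prod_{i\in\alpha}h^{H_i})$. Make these replacements and integrate in $s$, noting that $\Box_\alpha$ depends only on $(s_i)_{i\in\alpha}$.

(ii) The covariance of $B$ is a product, and the first two cases follow from the definitions. Two vanishing moments give $\sup_x|\int\psi(s)|x+s|^{2H_i}ds|<\infty$, so in the third case the factor is $O(h^{2H_i}/\sigma_i)$.

(iii) Note that $\prod_{\alpha\in\pi}\E W_\alpha^2=v^{|\pi|-1}$. So $\xi$ is a polynomial in the $W_\alpha$ with bounded coefficients, and each index $i$ occurs in an even number of factors of each monomial. Expand $\E\xi(K)\xi(K')$ by Wick's formula. If a pairing joins sets $\alpha\ne\alpha'$, take $i\in\alpha\triangle\alpha'$. By parity, at least two pairs contain $i$ exactly once, so the pairing contributes $O(h^{2\beta})$ by (ii). Up to this error we may therefore treat the families $W_\alpha(\cdot)$ as independent.

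Now write $W_\alpha^2=\E W_\alpha^2+(W_\alpha^2-\E W_\alpha^2)$ for $\alpha\in\pi\cap\pi'$, and multiply out $W_\pi W_{\pi'}$. Different terms are orthogonal, also at different sites. If the centered factors of a term cover the set $D$ of indices, they cover each of them twice, so the term contributes at most $C\prod_{i\in D}\varrho_i^2$. The terms removed in $\xi$ are exactly those with $|D|\le1$.
\end{proof}

\subsection{The estimator and its asymptotic behavior}

Let $S(J)=\avg_Kd_Y(J,K)^2$, where $\avg_K$ is the mean over the translations at octave $J$. Given distinct octaves $J_l=(j_{l,1},\dots,j_{l,d})$, $l\le m$, every least squares estimator of \cite{WD} has the form
\begin{equation}\label{Eq:est}
\hat H_i=\frac12\sum_l\omega_{il}^{(n)}\log_2S(J_l)-\frac12,\qquad\sum_l\omega^{(n)}_{il}=0,\quad\sum_l\omega^{(n)}_{il}j_{l,\nu}=\mathbf 1_{i=\nu}.
\end{equation}
The weights may be random. We assume that they converge in probability to constants $\omega_{il}$.

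Let $\St dk$ be the number of partitions of $d$ objects into $k$ blocks, and define on $[0,1]^d$
\[
\cE=\sum_{k=1}^d\St dkv^{k-1}g^{(k)}(B)^2,\qquad\cE_*=\sum_{k=2}^d\St{d-1}{k-1}v^{k-1}g^{(k)}(B)^2.
\]
For a direction $\nu$, write a point as $(x,y)$, where $x$ is its $\nu$th coordinate and $y\in[0,1]^{d-1}$ lists the others. Put
\[
r_\nu(y,z)=\prod_{i\ne\nu}\frac{c_{H_i}(y_i,z_i)}{(y_iz_i)^{H_i}},\qquad[\phi,\phi']_\nu=\iiint\phi(x,y)\phi'(x,z)r_\nu(y,z)^2\,dx\,dy\,dz,
\]
and $\Lambda_\nu=[\cE_*,\cE_*]_\nu/(\int\cE)^2$.

\begin{theorem}\label{Thm:wave}
Let $H\in(1/2,1)^d$, and let $g\in C^{d+1}(\R)$ with $g'>0$. Jointly in $i$,
\begin{equation}\label{Eq:limit}
\sqrt n\,(\hat H_i-H_i)\xrightarrow{d}\frac1{2\ln2}\sum_{\nu=1}^d\sqrt{\Lambda_\nu}\sum_l\omega_{il}\,\zeta_\nu(j_{l,\nu}),
\end{equation}
where the vectors $\zeta_\nu\sim N(0,\gamma_{H_\nu})$ are independent of each other and of $B$. Given $B$, each coordinate of the limit has positive variance unless $g$ is affine on the interval $B([0,1]^d)$.
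\end{theorem}

\begin{remark}
The range of $B$ covers any given bounded interval with positive probability. So the rate is exactly $n^{-1/2}$ for every non-affine $g$ in the theorem. For ordinary least squares on a box of octaves, only $\nu=i$ contributes to \eqref{Eq:limit}. The whole image is then worth $1/\Lambda_i$ independent undistorted lines, however large $n$ is.
\end{remark}

\begin{remark}
The theorem covers the two-step estimator of \cite{WD}. The covariance matrix used there, multiplied by $n^d$, converges locally uniformly in $H$ to a multiple of $(\prod_i\gamma_{H_i}(j_{l,i},j_{l',i}))_{l,l'}$. This limit is continuous in $H$ and positive definite by Lemma \ref{Lm:gamma}. The first step is consistent by the theorem, so the weights of the second step converge.
\end{remark}

\subsection{Proof of Theorem \ref{Thm:wave}}

The sheet is almost surely bounded on $[0,1]^d$. After modifying $g$ outside a large interval, we may assume that $g',\dots,g^{(d+1)}$ are bounded. Write
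$S(J)=\bar S(J)\prod_i\kappa_{H_i}h^{2H_i}2^{j_i(2H_i+1)}$.
The next lemma freezes the random weights, as is usual for weighted variations \cite{CNP}.

\begin{lemma}\label{Lm:freeze}
Let $\phi$ be a bounded random field with $\|\phi(s)-\phi(t)\|_{L^2}\le C|s-t|^\beta$. On each dyadic cube of side $2^{-r}\ge h$, let $\phi_r$ equal the value of $\phi$ at the lowest corner. Then
\begin{align*}
\E|\avg_K\phi(t_K)\xi(K)|&\le Ch^\beta,\\
\E|\avg_K(\phi-\phi_r)(t_K)(U_i(K)^2-1)|&\le Ch^{1/2}2^{-r(\beta-1/2)}.
\end{align*}
\end{lemma}

\begin{proof}
By Proposition \ref{Prop:coef} and \eqref{Eq:decay}, a cube $Q$ of side $\delta\ge h$ satisfies
\[
\Big\|h^d\sum_{t_K\in Q}\xi(K)\Big\|_{L^2}\le C\delta^d\Big(h^\beta+\frac h\delta\Big),\qquad\Big\|h^d\sum_{t_K\in Q}(U_i(K)^2-1)\Big\|_{L^2}\le C\delta^d\Big(\frac h\delta\Big)^{1/2}.
\]
Expand $\phi$ into $\phi_0$, the differences $\phi_u-\phi_{u-1}$ with $2^{-u}\ge h$, and a remainder that is $O(h^\beta)$ in $L^2$. Apply the Cauchy--Schwarz inequality on each cube. Level $u$ contributes at most $C2^{-u\beta}(h^\beta+h2^u)$ to the first average and $C2^{-u\beta}(h2^u)^{1/2}$ to the second. Sum over $u\ge0$ and $u>r$ respectively, using $1/2<\beta<1$.
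\end{proof}

Square the expansion in Proposition \ref{Prop:coef}(i), and apply the first bound with $\phi=g^{(|\pi|)}(B)g^{(|\pi'|)}(B)$. Exactly $\St{d-1}{k-1}$ partitions into $k$ blocks contain $\{i\}$. Replacing the average of $\cE$ by its integral costs $O(h^\beta)$. Hence, in $L^1$,
\begin{equation}\label{Eq:Sbar}
\sqrt n\Big(\bar S(J)-\int\cE\Big)=\sum_\nu Z_{\nu,J}(\cE_*)+o(1),
\end{equation}
where $Z_{\nu,J}(\phi)=\sqrt n\avg_K\phi(t_K)(U_\nu(K)^2-1)$.

Let $\phi,\phi'$ be deterministic dyadic step functions. By Proposition \ref{Prop:coef}(ii), the correlation of $U_\nu(K)$ and $U_\nu(K')$ is $\varrho_\nu r_\nu$. The sum of $\varrho_\nu^2$ concentrates on $t_{K,\nu}-t_{K',\nu}=O(h)$, and the other coordinates give Riemann sums. Therefore
\[
\Cov\big(Z_{\nu,J}(\phi),Z_{\nu,J'}(\phi')\big)\to\gamma_{H_\nu}(j_\nu,j'_\nu)[\phi,\phi']_\nu.
\]
For $\mu\ne\nu$, the correlation of $U_\nu(K)$ and $U_\mu(K')$ is $O((k_\mu k'_\nu)^{-\beta})$. Since $2\beta>1$, the corresponding covariance is $O(1/n)$.

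By \eqref{Eq:decay}, the correlation matrix of $(U_\nu(K))_K$ has norm $O(n^{d-1})$. So the eigenvalues of $Z_{\nu,J}(\phi)$, and of any fixed linear combination of such forms, are $O(n^{-1/2})$. By Lemma \ref{Lm:clt} these forms are jointly asymptotically normal and independent of $B$. We may thus take $\phi=(\cE_*)_r$, which depends on finitely many values of $B$, and then let $r\to\infty$ by the second bound of Lemma \ref{Lm:freeze}. The right side of \eqref{Eq:Sbar} converges, jointly in $J$ and with $B$, to $\sum_\nu[\cE_*,\cE_*]_\nu^{1/2}\zeta_\nu(j_\nu)$.

Since $\int\cE>0$, we can take logarithms. The weights in \eqref{Eq:est} remove all terms that do not depend on $J$, and \eqref{Eq:limit} follows.

Finally, $\cE_*\ge vg''(B)^2$, so $\Lambda_i>0$ unless $g''$ vanishes on the range of $B$. The combination $\sum_l\omega_{il}\zeta_i(j_{l,i})$ is nontrivial because $\sum_l\omega_{il}j_{l,i}=1$. It has positive variance by Lemma \ref{Lm:gamma}. \hfill$\square$

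\section{Rank-based estimator}\label{Sec:rank}

\subsection{The information in the ranks}

Now let $H\in(0,1)^d$, and let $g$ be any strictly increasing function. We use only the vector $R$ of ranks of the $V=n^d$ pixel values $Y(t)$, $t\in\{1,\dots,n\}^d$. By self-similarity we may regard $R$ as the ranks of $X=(B(t))_{t\in\{1,\dots,n\}^d}$. The covariance matrix $\Sigma=\Sigma_H$ of $X$ is a Kronecker product of $d$ fBm covariance matrices.

Equip $\R^V$ with the inner product $\langle x,y\rangle=x'\Sigma^{-1}y$, for which $X$ is a standard Gaussian vector. Adjoints, the vector and operator norms $\|\cdot\|$, and the Hilbert--Schmidt norm $\|\cdot\|_{\HS}$ refer to this inner product. The Euclidean norm is $|\cdot|$. Define
\[
D_i=\frac{\partial\Sigma}{\partial H_i}\Sigma^{-1},\qquad A_i=D_i-\frac{\tr D_i}VI,\qquad\Delta_{n,i}(H)=\frac{\langle X,A_iX\rangle}{2\sqrt V}.
\]
The score for $H_i$ is $\frac12(\langle X,D_iX\rangle-\tr D_i)$, and the score for the logarithm of a scale factor is $\|X\|^2-V$. So $\sqrt V\Delta_n$ is the efficient score for $H$ when $g(x)=\sigma x$ with $\sigma$ unknown. The covariance matrix $\mathcal I_n(H)$ of $\Delta_n$ has entries $\tr(A_iA_l)/2V$, and it is diagonal by the Kronecker structure.

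The ranks depend only on $X/\|X\|$, so $\E(\|X\|^2\mid R)=V$. The normalized score of the rank likelihood is therefore
\[
\tilde\Delta_n(H):=V^{-1/2}\,\nabla_H\log\mathbb P_H(R=r)\big|_{r=R}=\E_H(\Delta_n(H)\mid R).
\]
Let $f_a(\lambda)=C_a(1-\cos\lambda)\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-1-2a}$ be the spectral density of the increments of fBm, and let $\varphi_a=\partial_a\log f_a$. Integrals in $\lambda$ are taken against the uniform probability on $[-\pi,\pi]$. Let $\mathcal I(H)$ be the diagonal matrix with the positive entries $\frac12\{\int\varphi_{H_i}^2-(\int\varphi_{H_i})^2\}$.

\begin{theorem}\label{Thm:score}
Uniformly for $H$ in a compact subset of $(0,1)^d$, we have $\mathcal I_n(H)\to\mathcal I(H)$ and
\[
\E_H|\tilde\Delta_n(H)-\Delta_n(H)|^2\le Cn^{-c}.
\]
In particular, the Fisher information of the ranks is $n^d(\mathcal I(H)+o(1))$.
\end{theorem}

\subsection{Gaussian quadratic forms given the ranks}

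In this subsection $X\sim N(0,\Sigma)$ is any Gaussian vector in $\R^V$, $V\ge2$, scaled so that $\Sigma\succeq I$. Thus $\|x\|\le|x|$. All constants are absolute. Call a matrix \emph{acyclic} if it is strictly triangular for some ordering of the coordinates. A decomposition into acyclic matrices will take the place of the zero-diagonal condition of \cite{HNW}.

\begin{proposition}\label{Prop:rank}
Let $\rho=V^{-1}\E\max_t|X_t|$. If $A=T_1+T_2+F$ is self-adjoint and $T_1,T_2$ are acyclic, then
\[
\E\Var(\langle X,AX\rangle\mid R)\le C\|F\|_{\HS}^2+C\rho^{1/4}V\log V\,(\|T_1\|^2+\|T_2\|^2).
\]
\end{proposition}

The proof has two parts. Given its ranks, $X$ can fluctuate appreciably only along step functions of $X$. Such directions hardly affect an acyclic form.

\begin{lemma}\label{Lm:order}
Let $x_1,\dots,x_V$ be independent $N(y_k,\tau^2)$ variables conditioned on $x_1<\dots<x_V$, and put $P=\tau^{-2}\Cov(x)$. For each integer $\ell\ge1$, there is a partition of $\{1,\dots,V\}$ into at most
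\[
2\lceil V/\ell\rceil+4\ell^2\tau^{-1}\E(x_V-x_1)
\]
intervals with the following property. For every $w\in\R^V$, some $\bar w$ that is constant on each interval satisfies $|w-\bar w|^2\le32\ell\,w'(I-P)w$.
\end{lemma}

\begin{proof}
The conditioning involves only differences, which are independent of $\sum_lx_l$. Hence the rows of $P$ sum to $1$.

The sequence $x$ is a Markov chain. Given $x_l=a$, the density of $x_{l+1}$ is proportional to $p_l(z)\mathbf 1_{z>a}$, where $p_l$ is log-concave by Pr\'ekopa's theorem and does not depend on $a$. So $x_{l+1}$ is stochastically increasing in $a$. By log-concavity, $x_{l+1}-a$ is stochastically decreasing in $a$. For $k\le l$, it follows that $\E(x_l\mid x_k)$ increases and $\E(x_{l+1}-x_l\mid x_k)$ decreases with $x_k$. Thus $P_{kl}\ge0$ and $P_{k,l+1}\le P_{kl}$. After reflection, we see that $P$ is a symmetric stochastic matrix whose entries decrease away from the diagonal along each row and column. In particular,
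\[
w'(I-P)w=\frac12\sum_ke_k,\qquad e_k:=\sum_lP_{kl}(w_k-w_l)^2.
\]
The difference $x_k-x_l$ is log-concave and has a fixed sign, and $P_{kk}\le1$. Hence
\begin{equation}\label{Eq:flat}
P_{kk}-P_{kl}=\tau^{-2}\Cov(x_k,x_k-x_l)\le\tau^{-1}\E|x_k-x_l|.
\end{equation}

Cut $\{1,\dots,V\}$ into $\lceil V/\ell\rceil$ consecutive blocks of length at most $\ell$. At most $4\ell\tau^{-1}\E(x_V-x_1)$ blocks $O$ have $\E(x_{\max O}-x_{\min O})>\tau/(4\ell)$. Split these into single points, where $\bar w=w$. Let $O$ be any other block.

Suppose that $P_{kk}\ge1/(2\ell)$ for some $k\in O$. Then $P_{kl}\ge1/(4\ell)$ for all $l\in O$ by \eqref{Eq:flat}, so $\sum_{l\in O}(w_l-w_k)^2\le4\ell e_k$. We keep $O$ whole and set $\bar w=w_k$ on it.

Otherwise each row $k\in O$ puts mass at least $1/4$ either to the left or to the right of $O$. By monotonicity, the rows with mass at least $1/4$ to the right form a final segment $O^+$. If it is nonempty, let $k=\min O^+$. For $l\in O^+$ and $j>\max O$ we have $P_{lj}\ge P_{kj}$, and so
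\[
\tfrac14(w_l-w_k)^2\le2\sum_{j>\max O}P_{kj}\{(w_l-w_j)^2+(w_k-w_j)^2\}\le2(e_l+e_k).
\]
Setting $\bar w=w_k$ on $O^+$ costs at most $16\ell\sum_{l\in O^+}e_l$. Treat $O\setminus O^+$ symmetrically, and sum over the blocks.
\end{proof}

\begin{lemma}\label{Lm:step}
Assume $\max_t\Sigma_{tt}\le V^2$, and let $T$ be acyclic. Let $\mathcal W_m$ be the set of vectors that are constant on each of at most $m$ intervals partitioning the ranks of $X$. Put $Z_m(T)=\sup\{\langle X,Tw\rangle:w\in\mathcal W_m,\ \|w\|\le1\}$. For every random integer $m\ge1$,
\[
\E Z_m(T)^2\le C\|T\|^2\log V\;\E m.
\]
\end{lemma}

\begin{proof}
Take $\|T\|=1$. Let $u:\R\to\R$ be Borel, and apply it coordinatewise. The map $x\mapsto x-Tu(x)$ shifts each coordinate by a function of earlier ones, so it preserves Lebesgue measure. Substituting it in the Gaussian density gives the discrete Girsanov identity $\E\exp\{\langle X,Tu(X)\rangle-\frac12\|Tu(X)\|^2\}=1$. Hence
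\begin{equation}\label{Eq:girs}
\E\exp\{\langle X,Tu(X)\rangle-\tfrac12\|u(X)\|^2\}\le1.
\end{equation}

Let $\mathcal G$ be the event that $\|X\|\le V$ and $|X_s-X_t|>V^{-4}$ for all $s\ne t$. Since $\E\|X\|^4\le3V^2$ and $\Var(X_s-X_t)\ge2$, we have $\mathbb P(\mathcal G^c)\le CV^{-2}$. As $Z_m\le\|X\|$, the event $\mathcal G^c$ contributes at most $C$ to $\E Z_m^2$.

For fixed $k$, $Z_k^2$ is the maximum of $2\langle X,Tw\rangle-\|w\|^2$ over $\mathcal W_k$, attained at some $w$ with $\|w\|=Z_k$. On $\mathcal G$, all coordinates of $X$ and of this $w$ lie in $[-V^2,V^2]$. Consider the step functions with at most $k$ pieces whose jump points and values lie in $V^{-4}\mathbb Z\cap[-V^2,V^2]$. There are at most $V^{16k}$ of them. On $\mathcal G$, one of them satisfies $|u(X)-w|\le V^{-7/2}$ and so attains the maximum to within $1$. By \eqref{Eq:girs},
\[
\E\Big(\mathbf 1_{\mathcal G}\sum_{k\ge1}V^{-17k}e^{Z_k^2/2}\Big)\le2.
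\]
Therefore $\E\,\mathbf 1_{\mathcal G}\sup_k(Z_k^2-34k\log V)_+\le C$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:rank}]
Put $Q(x)=\langle x,Ax\rangle$, $\ell=\lceil\rho^{-1/4}\rceil$ and $\tau=1/\ell$. We have $\Var Q(X)=2\|A\|_{\HS}^2$ and
\begin{equation}\label{Eq:AHS}
\|A\|_{\HS}\le\sqrt V(\|T_1\|+\|T_2\|)+\|F\|_{\HS}.
\end{equation}
So we may assume $\ell\ge64$, and then $\max_t\Sigma_{tt}\le V^2$.

We split off a white noise, a device also used for spin systems in \cite{BB}. Write $X=X^\circ+\tau\eta$ with independent $X^\circ\sim N(0,\Sigma-\tau^2I)$ and $\eta\sim N(0,I)$. Both covariance matrices are at most $\Sigma$, so
\begin{equation}\label{Eq:noise}
\E\|AX^\circ\|^2,\ \E\|A\eta\|^2\le\|A\|_{\HS}^2,\qquad\Var(Q(X)-Q(X^\circ))\le6\tau^2\|A\|_{\HS}^2.
\end{equation}
Given $R$ and $X^\circ=y$, the vector $X$, listed by rank, has the law in Lemma \ref{Lm:order}. Let $P_y$ be its matrix and $m=m(y,R)$ the number of intervals. Let $\Pi$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle$, onto the vectors that are constant on these intervals. Since $\rho\ge c/V$,
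\begin{equation}\label{Eq:Em}
\E m\le2\lceil V/\ell\rceil+8\ell^3\rho V\le C\rho^{1/4}V.
\end{equation}

Given $R=r$, the density $e^{-U}$ of $X^\circ$ is proportional to its Gaussian density times $\mathbb P(y+\tau\eta\text{ has ranks }r)$. Differentiating twice gives
\[
\nabla^2U(y)=(\Sigma-\tau^2I)^{-1}+\tau^{-2}(I-P_y).
\]
By Lemma \ref{Lm:order},
\[
w'\nabla^2U(y)w\ge\|w\|^2+\frac\ell{32}\|w-\bar w\|^2\ge\frac12\|\bar w\|^2+\frac\ell{64}\|w-\bar w\|^2.
\]
Apply Theorem \ref{Thm:BL} conditionally on $R$ to $f=Q/2$, and maximize over $\bar w$ and $w-\bar w$ separately. This gives
\[
\tfrac14\E\Var(Q(X^\circ)\mid R)\le2\E\|\Pi AX^\circ\|^2+64\ell^{-1}\E\|AX^\circ\|^2.
\]
Because $A$ is self-adjoint and the range of $\Pi$ lies in $\mathcal W_m$,
\[
\|\Pi AX^\circ\|\le Z_m(T_1)+Z_m(T_2)+\|F^*X\|+\tau\|A\eta\|.
\]
Now use $\E\|F^*X\|^2=\|F\|_{\HS}^2$, Lemma \ref{Lm:step} and \eqref{Eq:AHS}--\eqref{Eq:Em}.
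\end{proof}

\subsection{Proof of Theorem \ref{Thm:score}}

The operator $A_i$ acts on the $i$th Kronecker factor only. We first study that factor, with $a=H_i$, $f=f_a$ and $\varphi=\varphi_a$. Identify $b\in\R^n$ with its increments $z_k=b_k-b_{k-1}$, where $b_0=0$. Let $\Gamma(\phi)$ be the $n\times n$ Toeplitz matrix with entries $\int e^{\mathrm i(k-l)\lambda}\phi$, so that $\|z\|^2=z'\Gamma(f)^{-1}z$.

The operator $M_\phi=\Gamma(f\phi)\Gamma(f)^{-1}$ is unitarily equivalent to the compression of multiplication by $\phi$ to the span of $e^{-\mathrm i\lambda},\dots,e^{-\mathrm in\lambda}$ in $L^2(f)$. The factor of $A_i$ is $A=M_\varphi-n^{-1}(\tr M_\varphi)I$.

\begin{lemma}\label{Lm:toep}
There is $1\le p<\infty$ such that, uniformly for $a$ in a given compact subset of $(0,1)$:

(i) $\tr M_\phi^q\le Cn\|\phi\|_{L^{pq}}^q$ for real $\phi$ and even $q\ge2$;

(ii) for $1\le L<n$ we have $A=T_++T_-+F$, where $T_\pm$ are acyclic in the coordinates $b$, $\|T_\pm\|\le CL$, and $\|F\|_{\HS}^2\le C(nL^{-1/p}+L^2)$;

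(iii) $n^{-1}\tr A^2\to\int\varphi^2-(\int\varphi)^2$.
\end{lemma}

\begin{proof}
(i) Jensen's inequality in an eigenbasis gives $\tr M_\phi^q\le\tr M_{\phi^q}$. The Cauchy--Schwarz inequality gives $\Gamma(f)^{-1}\preceq\Gamma(1/f)$. With $\mathcal F_n$ the Fej\'er kernel,
\[
\tr M_{\phi^q}\le\tr\big(\Gamma(f\phi^q)\Gamma(1/f)\big)=n\int\phi^qf\cdot(\mathcal F_n*(1/f)).
\]
We have $f\asymp|\lambda|^{1-2a}$ and $\mathcal F_n(\lambda)\le Cn(1+n|\lambda|)^{-2}$, so $\mathcal F_n*(1/f)\le C(|\lambda|+1/n)^{2a-1}$. Its product with $f$ is at most $C(1+|\lambda|^{1-2a})$, which lies in $L^{p'}$ for some $p'>1$. Apply H\"older's inequality.

(ii) The function $\varphi+2\log|2\sin(\lambda/2)|$ is Lipschitz. So $\varphi=\sum_s\hat\varphi_se^{\mathrm is\lambda}$ with real coefficients $\hat\varphi_s=O(1/|s|)$. Let $\varphi_L$ be the sum over $|s|\le L$. By (i) and the Hausdorff--Young inequality,
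\begin{equation}\label{Eq:trunc}
\|M_\varphi-M_{\varphi_L}\|_{\HS}^2\le CnL^{-1/p}.
\end{equation}
The operator $M_{(s)}=M_{e^{\mathrm is\lambda}}$ is a contraction, and $(M_{(s)}z)_k=z_{k+s}$ whenever $1\le k+s\le n$. For $1\le s\le L$ define
\[
(T_{(-s)}b)_k=b_{\max(k-s,0)},\qquad(T_{(s)}b)_k=b_{\min(k+s,n)}-\theta_kb_n,\qquad\theta_k=\frac{c_a(k,n)}{c_a(n,n)}.
\]
The first is strictly lower triangular. The second is strictly upper triangular, because $\theta_n=1$.

Let $\mathbf e_k$ be the coordinate vectors for $z$. We have $|z_k|\le\|z\|$ and $\|\mathbf e_k\|^2\le\int1/f$, so the operators $z\mapsto z_l\mathbf e_k$ are uniformly bounded. One obtains $T_{(-s)}$ from $M_{(-s)}$ by setting the first $s$ increments to zero. One obtains $T_{(s)}$ from $M_{(s)}$ by setting the last $s$ increments to zero, adding $(z_1+\dots+z_s)\mathbf e_1$, and subtracting the orthogonal projection $b\mapsto b_n\theta$. For either sign of $s$, then, $T_{(s)}-M_{(s)}$ is a sum of $O(|s|)$ uniformly bounded operators of rank one.

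Put $T_\pm=\sum_{1\le\pm s\le L}\hat\varphi_sT_{(s)}$. With \eqref{Eq:trunc}, this gives the claimed decomposition for $M_\varphi-\hat\varphi_0I$. Removing the trace leaves $T_\pm$ unchanged and does not increase $\|F\|_{\HS}$.

(iii) For fixed $s$, $M_{(s)}$ differs from the truncated shift of $z$ by $|s|$ bounded operators of rank one. Hence $n^{-1}\tr(M_{(s)}M_{(s')})\to\mathbf 1_{s+s'=0}$. This proves the claim for $\varphi_L$, and \eqref{Eq:trunc} lets $L\to\infty$.
\end{proof}

Part (iii) gives $\mathcal I_n\to\mathcal I$. For an fBm $b$, and with $u_0=-\sum_{k\ge1}u_k$,
\[
\Var\Big(\sum_{k=1}^nu_kb_k\Big)=\int\Big|\sum_{k=0}^nu_ke^{\mathrm ik\lambda}\Big|^2\frac{f}{|1-e^{\mathrm i\lambda}|^2}\ge c\sum_{k=1}^nu_k^2.
\]
So $\Sigma\succeq cI$. Multiplying $X$ by a constant makes $\Sigma\succeq I$ and changes neither $R$ nor $\Delta_n$. The usual bound for a Gaussian maximum gives $\rho\le Cn^{\sum_i(H_i-1)}\sqrt{\log n}$.

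Tensoring with identities preserves acyclicity and operator norms, and multiplies $\|F\|_{\HS}^2$ by $n^{d-1}$. Proposition \ref{Prop:rank} and Lemma \ref{Lm:toep}(ii) now give
\[
\E(\tilde\Delta_{n,i}-\Delta_{n,i})^2\le C\big(L^{-1/p}+L^2/n+L^2\rho^{1/4}\log n\big).
\]
Take $L$ to be a sufficiently small power of $n$. \hfill$\square$

\subsection{Multi-step estimator}

A scoring step needs a pilot estimator that already has nearly the right rate. We obtain one from a cube of half the side, and repeat. For $k\le n$ and $G\in(0,1)^d$, let
\[
\Psi_k(G)=G+k^{-d/2}\mathcal I_k(G)^{-1}\tilde\Delta_k(G),
\]
computed from the ranks within $\{1,\dots,k\}^d$, with a pseudo-inverse if necessary.

The starting value is the zero-crossing estimator. Along an edge of the cube in direction $i$, the proportion of local extrema has mean $1-\frac2\pi\arcsin2^{H_i-1}$ \cite{SK}. The maximal correlation of two Gaussian vectors is their first canonical correlation \cite{KR}, so the indicators at lag $s$ have covariance $O(s^{2H_i-2})$. Inverting the mean therefore gives a rank-based estimator with error $O_{\mathbb P}(n^{-c})$.

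Now let $k$ run in increasing order through the numbers $\lfloor n2^{-r}\rfloor\ge\log n$, $r\ge0$. At stage $k$, round the current estimate to a nearest point $G$ of $k^{-d/2}\mathbb Z^d\cap(0,1)^d$, as in Le Cam's one-step method, and replace it by $\Psi_k(G)$. Let $\tilde H$ be the result at $k=n$.

\begin{theorem}\label{Thm:eff}
For every $H\in(0,1)^d$ and every strictly increasing $g$,
\[
n^{d/2}(\tilde H-H)=\mathcal I(H)^{-1}\Delta_n(H)+o_{\mathbb P}(1)\xrightarrow{d}N(0,\mathcal I(H)^{-1}).
\]
The limiting covariance is the Cram\'er--Rao bound for the pixel values of the undistorted sheet with unknown variance.
\end{theorem}

\begin{proof}
For $r\le2$ we have $|\partial_a^rf_a/f_a|\le C(1+|\log|\lambda||)^r$. Apply Lemma \ref{Lm:toep}(i) with $q=2$ and with $q$ large. For every derivative $\partial$ in $H$ of order one or two, and every $\epsilon>0$, we get locally uniformly
\begin{equation}\label{Eq:der}
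\|(\partial\Sigma)\Sigma^{-1}\|_{\HS}\le C\sqrt V,\qquad\|(\partial\Sigma)\Sigma^{-1}\|\le C_\epsilon n^\epsilon.
\end{equation}
So the eigenvalues of $\Delta_{n,i}$ tend to $0$, and $\Delta_n(H)\xrightarrow{d}N(0,\mathcal I(H))$ by Lemma \ref{Lm:clt}.

Put $a_n=(\log n)^{1/4}$ and $C_1=2\cdot3^{d/2}+\sqrt d$. Let $G$ be deterministic with $|G-H|\le C_1a_nV^{-1/2}$. By \eqref{Eq:der} and Gronwall's inequality, the norms attached to the points of the segment $[G,H]$ agree up to a factor $1+o(1)$. Put $\Theta=\Sigma_H\Sigma_G^{-1}-I$. Taylor's formula gives
\[
\|\Theta\|\to0,\qquad\|\Theta\|_{\HS}\le Ca_n,\qquad\Big\|\Theta-\sum_l(H_l-G_l)D_l(G)\Big\|_{\HS}\le Ca_n^2V^{-1/2}.
\]
Hence $\E_G(d\mathbb P_H/d\mathbb P_G)^2=\det(I-\Theta^2)^{-1/2}\le e^{Ca_n^2}=n^{o(1)}$. Theorem \ref{Thm:score} and the Cauchy--Schwarz inequality yield $\E_H|\tilde\Delta_n(G)-\Delta_n(G)|\le Cn^{-c}$. Next, $\E_H\Delta_{n,i}(G)=\tr(A_i(G)\Theta)/(2\sqrt V)$, so
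\[
\E_H\Delta_n(G)=\sqrt V\,\mathcal I_n(G)(H-G)+O(a_n^2V^{-1/2}).
\]
By \eqref{Eq:der}, a first derivative of $\Sigma_G^{-1}A_i(G)$ in $G$ equals $\Sigma_G^{-1}$ times an operator of norm $O(n^\epsilon)$. So the standard deviation of $\Delta_{n,i}(G)-\Delta_{n,i}(H)$ is $O(n^\epsilon|G-H|)$, and so is $\mathcal I_n(G)-\mathcal I_n(H)$. Together these bounds give
\begin{equation}\label{Eq:step}
\E_H\big|\sqrt V(\Psi_n(G)-H)-\mathcal I_n(H)^{-1}\Delta_n(H)\big|\le Cn^{-3c_1}
\end{equation}
for some $c_1>0$.

Call stage $k$ \emph{good} if $|\mathcal I_k(H)^{-1}\Delta_k(H)|\le a_k$, and if the error in \eqref{Eq:step}, with $k$ in place of $n$, is at most $k^{-c_1}$ at all $O(a_k^d)$ grid points within $C_1a_kk^{-d/2}$ of $H$. Centered Gaussian quadratic forms of bounded variance have bounded eighth moments. By Markov's inequality, stage $k$ therefore fails to be good with probability at most $C(\log k)^{-2}$. The sides start above $\log n$ and at least double, so all stages are good with probability tending to $1$.

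With probability tending to $1$, the first rounded input lies within $C_1a_kk^{-d/2}$ of $H$. A good stage turns such an input into an output within $2a_kk^{-d/2}$ of $H$. The next side is at most $3k$, so by the choice of $C_1$ the next rounded input is again close enough. Induction up to $k=n$ gives the expansion.
\end{proof}

\begin{remark}
Since $\tilde H$ depends only on the ranks, $g$ may be discontinuous, and may depend on $n$ and on the image itself. Exact histogram equalization is an example.
\end{remark}

\section{Discussion and conclusions}\label{Sec:con}

The root-volume rate of the wavelet estimators for a fractional Brownian sheet depends on a linear grey scale. Under a smooth nonlinear change of contrast their error is governed by one-dimensional wavelet coefficients and has order $n^{-1/2}$ in every dimension. The information nevertheless remains in the order of the pixel values, from which $H$ can be estimated efficiently at rate $n^{-d/2}$.

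Theorem \ref{Thm:wave} is proved only for $H_i>1/2$ and, as in \cite{WD}, for wavelet coefficients defined by integrals. Theorems \ref{Thm:score} and \ref{Thm:eff} cover all Hurst parameters and use pixel values only, but they exclude ties caused by quantization. Computing $\tilde\Delta_k$ requires an expectation under a Gaussian law restricted to a convex cone. We have not studied its numerical cost or the behavior of $\tilde H$ in small images.

\end{document}
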